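# A Strict and Decidable Hierarchy for Homomorphism Counts from Acyclic Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two graphs receive equally many homomorphisms from every tree exactly when colour refinement fails to distinguish them. Hypergraphs have four classical substitutes for trees: Berge-, $\gamma$-, $\beta$- and $\alpha$-acyclicity. Only the first is known to have an efficient refinement algorithm on hypergraphs of arbitrary rank. What do the other three detect, and can the resulting equivalences be decided?

We characterise all three equivalences, give an algorithm for each, and prove that the four levels are distinct. The main result concerns $\beta$-acyclic patterns, for which we obtain an exponential-time algorithm. It follows that homomorphism indistinguishability over chordal bipartite graphs, a dense class of unbounded cliquewidth, is decidable. For $\gamma$-acyclic patterns the problem is EXPTIME-complete. For $\alpha$-acyclic patterns, and for every fixed bound on generalised hypertree width, it is graph-isomorphism-hard and solvable in quasipolynomial time.

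## 1 Introduction

Homomorphism indistinguishability compares two structures by counting the maps into them from a class of patterns. It is a standard measure of the power of isomorphism heuristics, counting logics and graph neural networks. Its model result is the Tree Theorem [11, 12]: counts from trees carry the same information as colour refinement.

Database records are naturally modelled as hypergraphs, with each entity represented by its set of attribute values. Here "tree" has four standard meanings [13]:

$$\text{Berge-acyclic}\ \subset\ \gamma\text{-acyclic}\ \subset\ \beta\text{-acyclic}\ \subset\ \alpha\text{-acyclic}.$$

Böker [6] extended the Tree Theorem to the smallest class. Scheidt [18] asked for a refinement algorithm on hypergraphs matching generalised hypertree width $k$, of which $\alpha$-acyclicity is the case $k=1$. The known answers [1, 20] concern relational structures of fixed signature, where tuples are ordered and have bounded length. This leaves the question studied here: *what is the Tree Theorem for each degree of hypergraph acyclicity, and what does it cost to evaluate?*

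We start from Ganesan's analysis of entity resolution [14]. Ordinary message passing detects that two entities share one attribute. To detect that they share several, a network must mark an entity and compute its overlap with the others. The witness is a pair of graphs that differ by a twist between two attributes. We read this as the first step of the hierarchy above, since $K_{2,1}$ is Berge-acyclic and $K_{2,2}$ is only $\gamma$-acyclic. The reading suggests making the overlaps themselves the objects of refinement.

The three larger classes turn out to use overlaps in three different ways. The $\gamma$-acyclic patterns see which overlaps contain which. The $\beta$-acyclic patterns also see what lies between two nested overlaps. The $\alpha$-acyclic patterns see all overlaps with a marked entity at once.

**Contributions.** Theorem 1 treats $\gamma$-acyclic patterns. Theorem 2, the main result, treats $\beta$-acyclic patterns. Theorem 3 treats $\alpha$-acyclic patterns and bounded generalised hypertree width. Theorem 4 separates the levels. Table 1 collects the results.

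## 2 Problem Formulation

A *hypergraph* $H$ is a finite bipartite graph whose sides are a set $\mathcal E$ of *entities* (hyperedges) and a set $\mathcal A$ of *attributes* (vertices). The neighbourhood of a node $u$ is $N(u)$. Nodes on the same side with equal neighbourhoods are *twins*. The *rank* is the largest degree of an entity.

A *homomorphism* preserves sides and adjacency. These are the incidence homomorphisms of [6]. For a class $\mathcal F$ of patterns, $H\equiv_{\mathcal F}H'$ means that $\hom(F,H)=\hom(F,H')$ for all $F\in\mathcal F$.

### 2.1 Degrees of Acyclicity

We use the following standard descriptions [3, 5, 13]. A pattern is

- *Berge-acyclic* if it is a forest;
- *$\gamma$-acyclic* (bipartite distance-hereditary) if it can be emptied by repeatedly deleting an isolated node, a node of degree one, or one of two twins;
- *$\beta$-acyclic* (chordal bipartite) if it has no chordless cycle of length at least six;
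- *$\alpha$-acyclic* if it belongs to the class $\mathrm{GHW}_1$ defined next.

A *decomposition* of $F$ is a tree of *bags* of attributes. Every entity's neighbourhood must lie in a bag, and the bags containing any given attribute must form a nonempty subtree. We have $F\in\mathrm{GHW}_k$ if, in some decomposition, each bag is covered by the neighbourhoods of at most $k$ entities.

The $\gamma$-acyclic and $\beta$-acyclic classes are closed under deleting nodes, adding twins and adding nodes of degree one.

In statements involving $\mathrm{GHW}_k$ or $\alpha$-acyclicity, the inputs have no isolated nodes. Isolated attributes in patterns are then immaterial, because each contributes a factor $|\mathcal A|$, which counts from stars determine.

### 2.2 Research Question

We seek characterisations of $\equiv_\gamma$, $\equiv_\beta$ and $\equiv_\alpha$ that refer only to the two inputs, and algorithms that decide them without a bound on the rank.

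**Notation.** The inputs $H,H'$ have at most $n$ nodes and rank at most $r$. A condition in square brackets denotes its indicator. GI denotes graph isomorphism.

## 3 Related Work

Böker [6] showed that $\equiv_{\mathrm{Berge}}$ is decided by colour refinement on the entity–attribute graph. Scheidt and Schweikardt [19] characterised $\equiv_{\mathrm{GHW}_k}$ by a guarded counting logic. They later introduced relational colour refinement [20], which Aivasiliotis et al. [1] extended to every width. Theorem 3(a) is an unordered counterpart of these refinements. Listing all orderings of a hyperedge would cost a factor $r!$, which Theorem 3(b) avoids.

The closest decidability results are those of Curticapean et al. [10]. They give a randomised exponential-time algorithm for every $\mathrm{CMSO}_1$-definable class of bounded cliquewidth, and construct a PSPACE-hard example. Their algorithm covers distance-hereditary patterns, and their use of zeta and Möbius transforms has a counterpart in our Theorem 1(a). Chordal bipartite graphs have unbounded cliquewidth and lie outside their theorem. The dense classes of unbounded cliquewidth that they list as decidable are all graphs and all bipartite graphs, where the problem amounts to isomorphism testing.

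Connections between acyclicity and Galois lattices are known for the $\gamma$ case [2] and the $\beta$ case [7]. We also use the theorem of Kelly and Rival on crowns [16]. Our hardness proof uses parity gadgets in the manner of Cai, Fürer and Immerman [8], and follows Grohe [15] in making refinement carry out a computation. EXPTIME-completeness has been announced for Weisfeiler–Leman equivalence with the dimension as input [17]. We do not use that result. Dynamic programming with cosets is a standard technique in isomorphism testing; see Wiebking [21].

### 3.1 Main Contributions

1. **Decidability for $\beta$-acyclic patterns (main result).** We give two characterisations and an exponential-time algorithm. We know of no earlier decision procedure.
2. **Exact complexity for $\gamma$-acyclic patterns.** The relation is colour refinement on the overlap lattice, and it is EXPTIME-complete.
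3. **Bounded width at unbounded rank.** A quasipolynomial refinement decides $\equiv_{\mathrm{GHW}_k}$. A polynomial one would put GI in P.
4. **Strictness.** Explicit pairs separate consecutive levels.

## 4 Preliminaries

### 4.1 The Overlap Lattice

For a set $S$ of nodes on one side, let $S^*$ be the set of nodes on the other side adjacent to all of $S$. A set of attributes is *closed* if it equals $U^*$ for some $U\subseteq\mathcal E$. Under inclusion, the closed sets form the *overlap lattice* $L(H)$, also known as the Galois or concept lattice. It has at most $2^rn+1$ elements.

Write $L=L(H)$ and $L'=L(H')$, with extreme elements $\bot,\top$ and $\bot',\top'$. The *colour* of a closed set is $\kappa(X)=(|X|,|X^*|)$. Comparable sets of equal colour coincide.

Let $\mathrm{cl}(x)$ be the least closed set containing the attribute $x$. Let $\mathrm{att}(X)$ count the attributes with $\mathrm{cl}(x)=X$, and let $\mathrm{ent}(X)$ count the entities with $N(u)=X$. Put $\zeta_\downarrow f(X)=\sum_{Y\subseteq X}f(Y)$, summing over closed sets, and define $\zeta_\uparrow$ dually. Then

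$$\zeta_\downarrow\mathrm{att}(X)=|X|,\qquad \zeta_\uparrow\mathrm{ent}(X)=|X^*|.\tag{1}$$

Since $x\in N(u)$ exactly when $\mathrm{cl}(x)\subseteq N(u)$,

$$\hom(F,H)=\sum_g\ \prod_x\mathrm{att}(g(x))\prod_u\mathrm{ent}(g(u)).\tag{2}$$

Here $g$ maps the nodes of $F$ to $L$, subject to $g(x)\subseteq g(u)$ whenever attribute $x$ is adjacent to entity $u$.

For a finite poset $P$, let $B(P)$ have an attribute $x_p$ and an entity $u_p$ for each $p\in P$, with $x_p$ adjacent to $u_q$ exactly when $p\le q$. The next lemma extends the overlap count of [14] to systems of overlaps.

**Lemma 1.** *Let $\mathcal F$ be the $\gamma$-acyclic or the $\beta$-acyclic class, and let $B(P)\in\mathcal F$. If $H\equiv_{\mathcal F}H'$, then $L$ and $L'$ receive equally many order-preserving maps from $P$ with any prescribed colours.*

*Proof.* Replace each node $z$ of $B(P)$ by $m_z\ge0$ twins, and add $t_z\ge0$ nodes adjacent precisely to those twins. The resulting pattern lies in $\mathcal F$. Classify its homomorphisms by the image $S_z$ of each set of twins. Their number is

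$$\sum_{(S_z)}\ \prod_z\mathrm{surj}(m_z,|S_z|)\,|S_z^*|^{t_z},$$

where $\mathrm{surj}$ counts surjections and $S_z\subseteq S_{z'}^*$ for adjacent $z,z'$.

The matrix $(\mathrm{surj}(m,s))$ is triangular with nonzero diagonal, and $(c^t)$ is a Vandermonde matrix. Hence these counts determine the number of families with prescribed values of all $|S_z|$ and $|S_z^*|$.

If $p$ is to have colour $(i,j)$, prescribe $|S_{x_p}|=|S_{u_p}^*|=i$ and $|S_{u_p}|=|S_{x_p}^*|=j$. This says exactly that $S_{x_p}$ is closed, has colour $(i,j)$, and satisfies $S_{u_p}=S_{x_p}^*$. The remaining adjacencies say that $S_{x_p}\subseteq S_{x_q}$ for $p\le q$. ∎

We also use a standard consequence of interpolation. Let an algebra of real functions on a finite set be given, and call two points equivalent if no function separates them. Then the algebra contains the indicator of every class on which it does not vanish identically.

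### 4.2 Constructible Lattices

To *insert* a new element $z$ between $p<q$ is to place it above exactly the elements $\le p$ and below exactly the elements $\ge q$. This preserves being a lattice. A lattice is *constructible* if it arises from the chain $0<1$ by finitely many insertions.

A *crown* consists of distinct elements $p_i,q_i$, indexed by $\mathbb Z_s$ with $s\ge3$, whose only comparabilities are $p_i<q_i$ and $p_i<q_{i+1}$. Kelly and Rival [16] proved that a finite lattice has no crown if and only if it can be dismantled by repeatedly removing an element with at most one upper and at most one lower cover. The extreme elements can be kept until last. Thus *every finite crown-free lattice with at least two elements is constructible.*

The next lemma is essentially known [7]. We prove it in the form needed here.

**Lemma 2.**

*(a) If $P$ is constructible, then $B(P)$ is $\beta$-acyclic.*

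*(b) If $F$ is $\beta$-acyclic, then $L(F)$ has no crown.*

*Proof.* Call a chordless cycle of length at least six a *hole*.

(a) Insert $z$ between $p<q$. On a hole containing both $x_z$ and $u_z$, these nodes are consecutive. Their other neighbours are $u_t$ and $x_s$ with $s\le p<q\le t$, which gives a chord. After deleting $u_z$, the node $x_z$ is a twin of $x_q$. After deleting $x_z$, the node $u_z$ is a twin of $u_p$. So insertion creates no hole.

(b) First, adding a node $u$ with neighbourhood $U^*$ creates no hole. Otherwise, deleting $u$ from the hole leaves an induced path with at least five nodes and both ends in $U^*$. Each $v\in U$ is adjacent to both ends, so it lies off the path. It is then adjacent to every path node on the side of the ends, since a gap would give an old hole. Hence $u$ is adjacent to all these nodes, a contradiction.

For each closed $X$, add an entity with neighbourhood $X$. Then, for each closed $X$, add an attribute adjacent to the entities containing $X$. The result has no hole and contains $B(L(F))$ as an induced subgraph. A crown would give a hole there. ∎

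### 4.3 Refinement with Cosets

Consider nonempty finite sets $D_1,\dots,D_m$. A *groupoid* $G$ specifies sets $G(i,i')$ of bijections $D_i\to D_{i'}$, including the identities and closed under inverses and composition. Each nonempty $G(i,i')$ is a coset, which we store by generators and one representative.

Suppose each $i$ has a list of labelled *attachments* $(j,R)$, where $R\subseteq D_i\times D_j$. A family $G$ of bijections is *consistent* if every $\pi\in G(i,i')$ passes the following test:

> There is a label-preserving bijection between the attachments of $i$ and those of $i'$ such that, whenever $(j,R)$ is matched with $(j',R')$, some $\pi'\in G(j,j')$ satisfies $(\pi\times\pi')(R)=R'$.

Babai's string isomorphism theorem [4] takes generators of a group $\Gamma\le\mathrm{Sym}(\Omega)$ and two colourings of $\Omega$. It computes, in quasipolynomial time, the coset of elements of $\Gamma$ carrying one colouring to the other. Applied to $\Omega^2$, it also handles binary relations.

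**Lemma 3.** *Given a groupoid $G_0$ and attachments, of total size $N$, the largest consistent subfamily of $G_0$ is a groupoid. It can be computed in time $\exp((\log N)^{O(1)})$.*

*Proof.* Let $G_{t+1}$ consist of the members of $G_t$ that pass the test relative to $G_t$. Witnesses can be composed and inverted, so each $G_t$ is a groupoid. Each contains every consistent subfamily. A coset that changes loses at least half its members, so the sequence stabilises after polynomially many rounds.

To perform a round, let $\Omega_i$ be the disjoint union of $D_i$ and one copy of $D_j$ for each attachment. Equip it with the union of the relations $R$. Consider the bijections $\Omega_i\to\Omega_{i'}$ assembled from a member of $G_t(i,i')$, a label-preserving matching of attachments, and members of $G_t$ between matched copies.

These bijections form either the empty set or a coset of a direct product of wreath products. Generators and a representative are available from $G_t$. Babai's algorithm finds the members preserving the relation, and their restrictions to $D_i$ form $G_{t+1}(i,i')$. ∎

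## 5 Main Results

### 5.1 $\gamma$-Acyclic Patterns

A partition of $L\sqcup L'$ is *stable* if equivalent sets have the same colour, equally many subsets in each class, and equally many supersets in each class. Subsets and supersets are taken in a set's own lattice. The partition is *balanced* if each class meets $L$ and $L'$ in equally many elements. Colour refinement computes the coarsest stable partition, which is balanced whenever any stable partition is.

**Theorem 1.**

*(a)* **(Characterisation.)** *$H\equiv_\gamma H'$ if and only if $L\sqcup L'$ has a balanced stable partition.*

*(b)* **(Complexity.)** *The relation $\equiv_\gamma$ is decidable in time $2^{O(r)}n^{O(1)}$ and is EXPTIME-complete.*

**Proof of part (a): characterisation.**

($\Rightarrow$) Let $P$ be the reachability order of an oriented tree. If a leaf $p$ lies above its neighbour $q$, then $x_p$ has degree one in $B(P)$, and after its deletion $u_p$ is a twin of $u_q$. The other orientation is dual. By induction, $B(P)$ is $\gamma$-acyclic.

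For a rooted oriented tree with prescribed colours, let $f(X)$ count its order- and colour-preserving maps that send the root to $X$. These functions span an algebra on $L\sqcup L'$, since we can identify roots. The algebra contains the colour indicators. It is closed under $\zeta_\downarrow$ and $\zeta_\uparrow$, since we can add a new root. Its classes therefore form a stable partition. By Lemma 1, each function in the algebra has the same sum on $L$ and $L'$, so the partition is balanced.

($\Leftarrow$) Let $\mathcal V$ be the algebra of functions constant on classes. The operators $\zeta_\downarrow,\zeta_\uparrow$ are invertible and preserve $\mathcal V$, so their inverses preserve it too. By (1), $\mathrm{att},\mathrm{ent}\in\mathcal V$.

We show that the sum (2) agrees on $L$ and $L'$ even when each node $z$ of $F$ carries an arbitrary weight $w_z\in\mathcal V$. Use induction on the number of nodes.

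- An isolated node contributes $\sum_Xw_z(X)$, which agrees by balance.
- An attribute $x$ whose only neighbour is $u$ can be deleted after replacing $w_u$ by $w_u\cdot\zeta_\downarrow w_x$.
- Twin attributes $x,x'$ are constrained only through $g(x)\vee g(x')$. They can be merged into one attribute of weight $\zeta_\downarrow^{-1}(\zeta_\downarrow w_x\cdot\zeta_\downarrow w_{x'})$.

The cases for entities are dual. ∎

**Proof of part (b): complexity.** The upper bound follows from (a).

For hardness, let $\psi(u,v,w,z)$ be a CNF with $u,v,w\in\{0,1\}^m$ and a nonempty tuple $z$ of auxiliary variables. Let $\mathcal T$ be the least set that contains $0^m$ and contains $w$ whenever $u,v\in\mathcal T$ and $\psi(u,v,w,z)$ holds for some $z$.

Deciding whether $1^m\in\mathcal T$ is EXPTIME-hard. Indeed, words can encode configurations of an alternating polynomial-space machine with binary branching [9]. The formula derives an accepting configuration from at most two successors, and derives $1^m$ from the initial configuration. We construct $H_0,H_1$ with $H_0\equiv_\gamma H_1$ exactly when $1^m\notin\mathcal T$.

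*Symmetric rules.* We use a set of *cells* and a set of *states*. Each state $q$ has a set $\mathrm{dom}(q)$ of cells. A *configuration* $(q,y)$ assigns bits to these cells. There are three kinds of rule:

- a start rule $\{q\}$, with $\mathrm{dom}(q)=\emptyset$;
- a step rule $\{q,q'\}$, where either the domains are equal, or $\mathrm{dom}(q)=\mathrm{dom}(q')\sqcup\{i\}$ and the rule prescribes a bit for cell $i$;
- a split rule $\{q,q',q''\}$, with $\mathrm{dom}(q)=\mathrm{dom}(q')\sqcup\mathrm{dom}(q'')$.

An *instance* $(\rho,y)$ of a rule $\rho$ assigns bits to $\mathrm{dom}(q)$, respecting any prescription. By restriction it gives a configuration for each state of $\rho$. A set of configurations is *saturated* if, whenever it contains all but one of the configurations of an instance, it contains the last. In the system below, distinct rules share at most one state.

Take three registers of $m$ cells, indexed by $j\in\mathbb Z_3$, and further cells for $z$. For a given $j$, write $u,v,w$ for the contents of registers $j+1,j+2,j$. Let $\psi$ have $\ell$ clauses. The principal states are listed below, together with the configurations that we call *true*.

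| State | Cells | True when |
|---|---|---|
| $\mathsf{start}$ | none | always |
| $\mathsf{reg}_j$ | $w$ | $w\in\mathcal T$ |
| $\mathsf{pair}_j$ | $u,v$ | $u,v\in\mathcal T$ |
| $\mathsf{all}_j$ | $u,v,w$ | $u,v,w\in\mathcal T$ |
| $\mathsf{test}_{j,c}$, $0\le c\le\ell$ | all | $u,v\in\mathcal T$, and either $w\in\mathcal T$ or the first $c$ clauses hold |
| $\mathsf{goal}_0,\mathsf{goal}_1,\mathsf{goal}_2$ | none | $1^m\in\mathcal T$ |

Include the start rule $\{\mathsf{start}\}$ and the splits $\{\mathsf{pair}_j,\mathsf{reg}_{j+1},\mathsf{reg}_{j+2}\}$ and $\{\mathsf{all}_j,\mathsf{pair}_j,\mathsf{reg}_j\}$. Add the following steps, always with fresh intermediate states.

1. Join $\mathsf{start}$ to each $\mathsf{reg}_j$ by $m$ steps prescribing $0$. Join $\mathsf{goal}_0$ to $\mathsf{reg}_0$ by $m$ steps prescribing $1$.
2. Join $\mathsf{pair}_j$ to $\mathsf{test}_{j,0}$, and $\mathsf{all}_j$ to $\mathsf{test}_{j,\ell}$, by adding the missing cells one at a time with arbitrary contents. To add cell $i$ between $q'$ and $q$, take for each bit $b$ a state $q_b$ with the domain of $q'$, a step $\{q_b,q'\}$, and a step $\{q,q_b\}$ prescribing $b$.
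3. For each literal "cell $i$ equals $b$" of clause $c$, take a state whose domain omits only $i$. Join it to both $\mathsf{test}_{j,c-1}$ and $\mathsf{test}_{j,c}$ by steps prescribing $b$.
4. Join the three goal states in a triangle. Call one of these three rules $\rho_*$.

In items 1–3, each intermediate configuration is linked through its gadget only to principal configurations of one truth value. Give it that value. The table then shows that the true configurations form a saturated set.

Conversely, consider a set saturated for all rules except possibly $\rho_*$. By induction on derivations in $\mathcal T$, it contains $(\mathsf{reg}_j,w)$ for all $j$ and all $w\in\mathcal T$: form the pair, add $w$ and $z$, pass the clauses, remove $z$, and split. If $1^m\in\mathcal T$, it therefore contains all three goals.

*Linear forms.* The *variables* are the states and the *literals* $(i,b)$, where $i$ is a cell and $b$ a bit. Over $\mathbb F_2$, put

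$$\varphi(q,y)=q+\sum_{i\in\mathrm{dom}(q)}(i,y_i).$$

Let $\eta_\rho$ be the sum of the states of $\rho$ and its prescribed literal, if any. It has at most three terms. For every instance, the forms of its configurations sum to $\eta_\rho$. Let $\mathrm{Var}(\rho,y)$ consist of the states of $\rho$ and the literals $(i,y_i)$.

*Construction.* Each variable $x$ has a *pair* of attributes $x^0,x^1$. A *block* is either the pair of a state or the union of the two pairs belonging to a cell. Let $A_\rho$ be the union of the pairs of all variables in all sets $\mathrm{Var}(\rho,y)$.

A set is *admissible* if it lies in some $A_\rho$ and meets each block in the empty set, a singleton, the pair of one variable, or the whole block. A *transversal* of a set of variables consists of one attribute from each of their pairs.

For $\varepsilon\in\mathbb F_2$, the entities of $H_\varepsilon$ are:

- **(E1)** for each $\rho$, the admissible subsets of $A_\rho$ differing from it in at most one block;
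- **(E2)** for each $\rho$, the transversals of $\operatorname{supp}\eta_\rho$ whose superscripts sum to $\varepsilon\cdot[\rho=\rho_*]$;
- **(E3)** $sM$ singleton entities at each attribute of the $s$-th variable, where $M$ exceeds the number of entities in (E1) and (E2).

The construction has polynomial size. As in [14], the two hypergraphs differ by a twist between two pairs.

All entities are admissible, intersections of admissible sets are admissible, and every admissible set is an intersection of sets from (E1). Thus both lattices consist of the admissible sets and the top.

The *shape* of a set $S$ records the size of its intersection with each pair. The set *reads* $x$ if it contains exactly one attribute $x^b$, and we then put $\mathrm{val}_S(x)=b$. If $S$ is admissible, the set $R(S)$ of variables it reads lies in some $\mathrm{Var}(\rho,y)$. The contributions of (E1) and (E3) to $\mathrm{ent}(S)$ depend only on the shape.

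*Distinguishability when $1^m\in\mathcal T$.* Suppose a balanced stable partition exists. By (E3), the colour of a singleton determines its variable. Hence equivalent sets have the same shape. Since $\mathrm{ent}$ is constant on classes, so is membership in (E2).

Call a form $f$ *visible* if $\langle f,\mathrm{val}_S\rangle$ agrees on equivalent transversals of $\operatorname{supp}f$. It then agrees on all equivalent admissible sets that read $\operatorname{supp}f$. Indeed, each contains exactly one such transversal, and stability makes these transversals equivalent. By (E2), $\eta_\rho$ is visible for $\rho\ne\rho_*$.

Suppose visible forms $f,f'$ are supported in one $\mathrm{Var}(\rho,y)$. Take equivalent transversals $S,S'$ of $\operatorname{supp}(f+f')$, and extend $S$ to a transversal $Y$ of $\mathrm{Var}(\rho,y)$. Stability gives an equivalent $Y'\supseteq S'$. Both forms agree on $Y,Y'$, so $f+f'$ is visible.

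The configurations with visible forms are therefore saturated for all rules except possibly $\rho_*$. So all goal variables are visible, and hence so is $\eta_{\rho_*}$. By balance, a set in (E2) for $\rho_*$ in $H_0$ is equivalent to such a set in $H_1$. The form $\eta_{\rho_*}$ takes different values on them, a contradiction.

*Indistinguishability when $1^m\notin\mathcal T$.* Let $V_{\rho,y}$ be spanned by $\eta_\rho$ and the forms of the true configurations of $(\rho,y)$. Let $D$ be the union of these spaces.

We claim that every $f\in D$ supported in $\mathrm{Var}(\rho,y)$ lies in $V_{\rho,y}$. Take $f\in V_{\rho',y'}$. It is the sum of the configuration forms of $(\rho',y')$ whose states occur in $f$.

- If no state occurs, then $f=0$.
- If one state occurs, its configuration is true. Otherwise $f$ would have to be $\eta_{\rho'}$ plus all the other forms, with all their configurations true, contradicting saturation. By the support assumption, this configuration also belongs to $(\rho,y)$.
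- If at least two states occur, then $\rho'=\rho$. Apply the previous cases to $f+\eta_\rho$.

This proves the claim. Hence, for admissible $S$, the set $D(S)=\{f\in D:\operatorname{supp}f\subseteq R(S)\}$ is a subspace depending only on the shape.

Put $b_\varepsilon(f)=\varepsilon\cdot[f=\eta_{\rho_*}]$. No goal is true, so the only space $V_{\rho,y}$ containing $\eta_{\rho_*}$ is $\{0,\eta_{\rho_*}\}$. Thus $b_\varepsilon$ is linear on every $D(S)$. Classify an admissible set $S$ of $H_\varepsilon$ by its shape and the functional

$$f\longmapsto\langle f,\mathrm{val}_S\rangle+b_\varepsilon(f)\qquad(f\in D(S)).$$

Put the two tops in one further class.

Let $S$ in $H_\varepsilon$ and $S'$ in $H_{\varepsilon'}$ be equivalent, and fix an admissible set $Y$. There is a vector $\delta$, indexed by the variables, such that

$$\delta|_{R(S)}=\mathrm{val}_S+\mathrm{val}_{S'},\qquad \langle f,\delta\rangle=b_\varepsilon(f)+b_{\varepsilon'}(f)\quad(f\in D(Y)).$$

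Indeed, these conditions prescribe a functional on two subspaces. The prescriptions agree on the intersection, because it lies in $D(S)$.

The permutation $x^b\mapsto x^{b+\delta(x)}$ takes $S$ to $S'$. It takes each set of the shape of $Y$ in $H_\varepsilon$ to an equivalent set in $H_{\varepsilon'}$. So $S$ and $S'$ have equally many subsets and supersets in each class. Taking $S=S'=\emptyset$ gives balance, and hence the same equalities for the tops.

Finally, the class of a set determines membership in (E2). It therefore determines $\mathrm{ent}$ and, by (1), the colour. The partition is balanced and stable. ∎

### 5.2 $\beta$-Acyclic Patterns

Colour refinement on the overlap lattice counts what lies above a set and what lies below it. The following example shows what this misses.

**Example 1.** Take $\mathbb Z_{13}$ as the attribute set. The translates of $\{0,1,3,9\}$ are the lines of a projective plane, and they are entities in both hypergraphs. In $H$, add the translates of $\{0,1\}$ and $\{3,9\}$. In $H'$, add those of $\{0,1\}$ and $\{1,3\}$.

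Each lattice consists of a bottom, 13 points, 26 pairs, 13 lines and a top. Each point lies in four pairs and four lines. Each pair lies in one line, and each line contains two pairs. The five levels form a balanced stable partition, so $H\equiv_\gamma H'$.

The $\beta$-acyclic pattern with entities $\{x,y,z\},\{x,y\},\{y,z\}$ has homomorphism count

$$\sum_u\sum_{y\in N(u)}\Bigl(\sum_{v\in N(y)}|N(u)\cap N(v)|\Bigr)^2.$$

If $u$ is a pair, the inner sum is $10$. If $u$ is a line, it is $11$ plus the number of pairs *between* $y$ and $u$. A line thus contributes $4\cdot12^2=576$ in $H$ and $11^2+2\cdot12^2+13^2=578$ in $H'$. Hence $H\not\equiv_\beta H'$.

We therefore need to compare intervals $[X,Z]=\{Y:X\subseteq Y\subseteq Z\}$.

**Definition 1.** An *interval correspondence* is a preordered set $Q$ with order-preserving maps $\lambda:Q\to L$ and $\lambda':Q\to L'$ satisfying the conditions below. We call $(\lambda y,\lambda'y)$ the *label* of $y$.

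1. $\kappa\circ\lambda=\kappa\circ\lambda'$.
2. There are elements $0\le1$ with labels $(\bot,\bot')$ and $(\top,\top')$.
3. For all $x\le z$ there is a bijection $\pi:[\lambda x,\lambda z]\to[\lambda'x,\lambda'z]$ such that every $(Y,\pi Y)$ labels some $y$ with $x\le y\le z$.

Many elements of $Q$ may share a label, and the definition gives no bound on their number. The next definition supplies a finite substitute.

A *lower map* $\sigma:X\to X'$ is defined recursively, between closed sets of equal colour. It consists of a bijection $Y\mapsto Y'$ between their proper closed subsets and a lower map $\sigma_Y:Y\to Y'$ for each $Y$. Put $\sigma_X=\sigma$, and call the maps $\sigma_Y$ its *components*. Equivalently, $\sigma$ is a colour-preserving isomorphism between the rooted trees of strictly descending chains from $X$ and $X'$. *Upper maps* are defined dually.

**Definition 2.** A *link* from $(X,Z)$ to $(X',Z')$, where $X\subseteq Z$ and $X'\subseteq Z'$, consists of a lower map $\sigma:X\to X'$ and an upper map $\tau:Z\to Z'$. A set $W$ of links is *consistent* if each $(\sigma,\tau)\in W$ satisfies:

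- **(C1)** $(\sigma_{X_1},\tau_{Z_1})\in W$ for all closed $X_1\subseteq X$ and $Z_1\supseteq Z$.
- **(C2)** There is a bijection $Y\mapsto Y'$ from $[X,Z]$ to $[X',Z']$ such that, for each $Y$, some link in $W$ from $(Y,Y)$ to $(Y',Y')$ has components $\sigma$ and $\tau$.

This is an instance of Section 4.3. For every $X\subseteq Z$ in either lattice, take the disjoint union of the two chain trees, and let $G_0$ consist of all links. With one label, attach each $(X_1,Z_1)$ through the inclusion of its trees as subtrees. With a second label, attach each $(Y,Y)$ through the inclusion of the trees of $(X,Z)$ in its own. By Lemma 3, the largest consistent set $W^*$ is a groupoid.

**Theorem 2.**

*(a)* **(Characterisation.)** *The following are equivalent:*

- *(i) $H\equiv_\beta H'$;*
- *(ii) $W^*$ contains a link from $L$ to $L'$;*
- *(iii) there is an interval correspondence between $L$ and $L'$.*

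*(b)* **(Complexity.)** *The relation $\equiv_\beta$ is decidable in time $\exp((r+\log n)^{O(1)})$ and is GI-hard.*

**Proof of part (a): (i) implies (ii).**

*Positions and tests.* A *position* on a constructible lattice $P$ is an order-preserving map into $L$ or $L'$ that preserves bottom and top. A *test* consists of further insertions into $P$ and a prescribed colour for every element. Its value at a position counts the order-preserving extensions with those colours. Write $g\approx g'$ if all tests agree on $g$ and $g'$.

Lemma 1, applied to a single element, shows that $L$ and $L'$ have the same multiset of colours. So their bottoms have equal colours, as do their tops, and no other elements have those colours. Lemmas 1 and 2(a) now show that the two positions on $0<1$ are equivalent.

*One insertion.* Let $g\approx g'$, and insert $z$ between $p<q$. Write $g_Y$ for the extension sending $z$ to $Y$. We claim:

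$$\text{each }\approx\text{-class contains equally many }g_Y\text{ and }g'_{Y'}.\tag{3}$$

When an element is inserted, its value is constrained only by the values of its two endpoints. Concatenating insertion sequences therefore shows that the product of two tests is a test or zero. So the tests span an algebra containing $1$, and this algebra contains every class indicator. For a test $t$, the sum $\sum_Yt(g_Y)$ is a test evaluated at $g$. This proves (3).

*Realising lower maps.* Given $g\approx g'$, call a lower map *realised at $p$* if it goes from $g(p)$ to $g'(p)$ and each proper component is realised at some element below $p$. Further insertions preserve this property.

**Claim.** If $\sigma_0$ is realised at $p_0\le p$, then $g,g'$ extend to equivalent positions in which a lower map with component $\sigma_0$ is realised at $p$.

We use induction on $|g(p)|$. If $g(p_0)=g(p)$, colours force $g'(p_0)=g'(p)$, and $\sigma_0$ is already realised at $p$.

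Otherwise, consider inserting $z$ between $0$ and $p$. The extensions sending $z$ to $g(p_0)$ and $g'(p_0)$ are equivalent. For $p_0=0$, this follows from (3) and the colours. For $p_0>0$, use $p_0$ in place of $z$ as an endpoint of all later insertions. This turns each test of the extensions into a test of $g,g'$ with the same values.

By (3), there is thus a class-preserving bijection $\pi:[\bot,g(p)]\to[\bot',g'(p)]$ sending $g(p_0)$ to $g'(p_0)$. Suppose some pair $(Y,\pi Y)$ with $Y\ne g(p)$ does not yet occur as the values of an element below $p$. Insert an element with these values, and choose $\pi$ afresh for the extended positions.

There are finitely many pairs of values, so this process stops. All proper pairs of the final bijection then occur below $p$. Use $\sigma_0$ for the pair of $p_0$. For each other pair apply induction, starting from the trivial lower map at $0$. This proves the claim. The dual claim holds for upper maps.

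*Conclusion.* Let $W$ consist of the links $(\sigma,\tau)$ for which, in some equivalent positions into $L$ and $L'$, the map $\sigma$ is realised at $p$ and $\tau$ at some $q\ge p$. The positions on $0<1$ show that $W$ is nonempty. Condition (C1) is immediate.

Condition (C2) is trivial if $p=q$. Otherwise choose a class-preserving bijection using (3). For each of its pairs, insert an element with those values between $p$ and $q$, and apply the claim and its dual at that element. So $W$ is consistent. ∎

**Proof of part (a): (ii) implies (iii).**

*Construction.* Let $Q$ consist of the links $y=(\sigma^y,\tau^y)$ in $W^*$ from some $(Y,Y)$ in $L$ to some $(Y',Y')$ in $L'$. Give $y$ the label $(Y,Y')$, and define

$$x\le z\iff(\sigma^x,\tau^z)\in W^*.$$

This relation is reflexive, and the labels respect it.

*Transitivity.* This is the step that reduces arbitrarily large patterns to finite data. It uses the classical fact that a coset containing $a,b,c$ also contains $ab^{-1}c$.

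Let $x\le y\le z$ have labels $(X,X')$, $(Y,Y')$ and $(Z,Z')$. Put $\sigma=(\sigma^y)_X$. By (C1), both $(\sigma,\tau^y)$ and $(\sigma,\tau^z)$ lie in $W^*$. Hence

$$(\sigma^x,\tau^y)\circ(\sigma,\tau^y)^{-1}=(\sigma^x\sigma^{-1},\mathrm{id}_{Y'})\in W^*.$$

Since $Z'\supseteq Y'$, condition (C1) gives $(\sigma^x\sigma^{-1},\mathrm{id}_{Z'})\in W^*$. Composing with $(\sigma,\tau^z)$ yields $(\sigma^x,\tau^z)\in W^*$, so $x\le z$.

*Intervals.* If $x\le z$, apply (C2) to $(\sigma^x,\tau^z)$. It supplies a bijection and an element $y\in Q$ for each of its pairs. Condition (C1) gives $x\le y\le z$.

Finally, the link in (ii) restricts to a link from $(\bot,\top)$ to $(\bot',\top')$. Applying (C2) at $\bot$ and at $\top$ gives the required elements $0\le1$. ∎

**Proof of part (a): (iii) implies (i).**

*Transporting positions.* For every $x\le z$ in $Q$, fix a bijection and witnesses as in Definition 1. Fix also an insertion order for a constructible lattice $P$.

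A position $g:P\to L$ lifts to an order-preserving map $\hat g:P\to Q$. Start with $0,1$, and send each inserted element to the chosen witness for its value, between the lifts of its endpoints. At each insertion, the available values in $L$ correspond bijectively to those in $L'$. Hence $g\mapsto\lambda'\hat g$ is a colour-preserving bijection between positions into $L$ and positions into $L'$.

This bijection also preserves $\mathrm{att}$ and $\mathrm{ent}$. For $x\ge0$, use the interval bijection for $0\le x$, equation (1), and induction on $|\lambda x|$ to obtain $\mathrm{att}(\lambda x)=\mathrm{att}(\lambda'x)$. The argument for $\mathrm{ent}$ and $x\le1$ is dual.

*Encoding a pattern.* Let $F$ be $\beta$-acyclic, and choose a positive integer $\ell_Z$ for each $Z\in L(F)$. Replace each $Z$ by a chain of $\ell_Z$ elements, and add a new bottom $0$ and top $1$.

The result is a lattice without crowns. Indeed, two elements of one replacement chain have the same comparabilities with all other elements, so they cannot both lie in a crown. A crown would therefore project to $L(F)$, contradicting Lemma 2(b). By the Kelly–Rival theorem, the lattice is constructible.

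Insert each attribute $x$ of $F$ between $0$ and the bottom of the chain for $\mathrm{cl}(x)$. Insert each entity $u$ between the top of the chain for $N(u)$ and $1$. Call the result $P_\ell$.

Let $w_\ell(H)$ be the sum of $\prod_x\mathrm{att}(g(x))\prod_u\mathrm{ent}(g(u))$ over positions on $P_\ell$ that increase strictly along each replacement chain. Colours determine strictness, so transporting positions gives $w_\ell(H)=w_\ell(H')$.

*Cancellation.* It remains to prove

$$\hom(F,H)=\sum_\ell(-1)^{\sum_Z(\ell_Z-1)}\,w_\ell(H),\tag{4}$$

where only finitely many terms are nonzero.

Fix the values on the nodes of $F$ and the value $T_Z$ at the top of each chain. Let $J_Z$ be the join of all $T_{Z'}$ with $Z'\subsetneq Z$ and all $g(x)$ with $\mathrm{cl}(x)=Z$. The order constraints say that $T_{N(u)}\subseteq g(u)$ for every $u$, and that the chain for $Z$ lies in $[J_Z,T_Z]$.

The signed number of strict chains in this interval ending at $T_Z$ is $[J_Z=T_Z]$. Indeed, if $J_Z\subsetneq T_Z$, adding or removing $J_Z$ reverses the sign. If $J_Z\not\subseteq T_Z$, there are no chains.

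So only the choice $T_Z=J_Z$ for all $Z$ survives. By induction, this means $T_Z=\bigvee_{x\in Z}g(x)$. The remaining constraints say that $g(x)\subseteq g(u)$ for $x\in N(u)$. Equation (2) now gives (4). ∎

**Proof of part (b): complexity.** A chain of closed sets has at most $r+2$ members. The instance of Lemma 3 therefore has size $(2^rn+1)^{O(r+1)}$. Its initial groupoid consists of isomorphisms of coloured rooted trees, which Babai's algorithm computes. The time bound follows.

For hardness, take a bipartite graph $G$ with sides $a_1,\dots,a_s$ and $b_1,\dots,b_s$, where $s\ge2$. Side-preserving isomorphism of such graphs is GI-complete.

Start from $0<c<1$. Insert every $a_i$ between $0$ and $c$, and every $b_j$ between $c$ and $1$. For each edge $a_ib_j$, insert an element between $a_i$ and $b_j$. Call this lattice $M_G$. The closed sets of $B(M_G)$ are the principal ideals, so its overlap lattice is $M_G$. Only $c$ has both colour coordinates at least four.

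An interval correspondence between $M_G$ and $M_{G'}$ thus contains an element $y$ labelled $(c,c')$, with $0\le y\le1$. The bijections for $0\le y$ and $y\le1$ match the two sides of $G$ with those of $G'$. Each witness for the first lies below each witness for the second. Hence corresponding intervals $[a_i,b_j]$ have equal size. That size is four for an edge and three otherwise, so $G\cong G'$. Conversely, isomorphic graphs give isomorphic hypergraphs. ∎

**Corollary 1.** *Homomorphism indistinguishability of ordinary graphs over chordal bipartite graphs is in EXPTIME.*

*Proof.* Homomorphisms from a bipartite graph $F$ to $G$ correspond to side-preserving homomorphisms from $F$ to $G\times K_2$. Apply Theorem 2 to the two double covers. ∎

### 5.3 $\alpha$-Acyclic Patterns and Bounded Width

We now mark entities, as in [14]. An *ego* is a tuple $\bar u\in\mathcal E^k$, with attribute set $A(\bar u)=\bigcup_jN(u_j)$.

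Apply Section 4.3 to these sets for the egos of both inputs. Let $G_0$ consist of the bijections $\pi:A(\bar u)\to A(\bar u')$ with $|S^*|=|(\pi S)^*|$ for all $S\subseteq A(\bar u)$. Attach to $\bar u$ every ego $\bar v$ of the same hypergraph, using the identity relation on $A(\bar u)\cap A(\bar v)$. Let $G^*$ be the largest consistent family.

**Theorem 3.** *Let $k\ge1$.*

*(a)* **(Characterisation.)** *$H\equiv_{\mathrm{GHW}_k}H'$ if and only if $G^*$ contains a bijection from an ego of $H$ to an ego of $H'$.*

*(b)* **(Complexity.)** *The relation is decidable in time $\exp((k\log n)^{O(1)})$ and is GI-hard for every fixed $k$.*

**Proof of part (a): characterisation.** A *frame* is an ego together with a port numbering, that is, a bijection $p:\{1,\dots,d\}\to A(\bar u)$. The *overlap* of frames $p,q$ is $\{(i,j):p(i)=q(j)\}$.

($\Rightarrow$) Consider patterns with a width-$k$ decomposition and marked attributes $x_1,\dots,x_d$ in one bag, with repetitions allowed. Counting homomorphisms with prescribed images of the marks gives functions on the attribute $d$-tuples of $H$ and of $H'$. Let $\mathcal R_d$ be their span.

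For $f\in\mathcal R_d$, $f'\in\mathcal R_{d'}$ and a set $\omega$ of index pairs, the function

$$\bar a\longmapsto f(\bar a)\sum_{\bar b:\ a_i=b_j\text{ for }(i,j)\in\omega}f'(\bar b)\tag{5}$$

lies in $\mathcal R_d$. To obtain it, join the two marked bags by a tree edge and identify attributes according to $\omega$. In particular, $\mathcal R_d$ is an algebra. It is closed under multiplication by $[a_i=a_j]$, by identifying marks. It is also closed under multiplication by the number of common neighbours of a subtuple, by adding an entity.

The number of frames with numbering $\bar a$ is

$$\mu_d(\bar a)=\prod_{i<j}\bigl(1-[a_i=a_j]\bigr)\sum_{\bar u}\chi\Bigl(\sum_b[b\in A(\bar u)]\Bigr)\prod_i[a_i\in A(\bar u)],$$

where the polynomial $\chi$ is $1$ at $d$ and $0$ elsewhere on $\{0,\dots,n\}$. Expand $[b\in A(\bar u)]=1-\prod_j(1-[b\in N(u_j)])$. Every resulting pattern has $k$ entities and no isolated attribute. So $\mu_d\in\mathcal R_d$.

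Call frames *similar* if they have the same length $d$ and agree on $\mathcal R_d$. Since $\mu_d$ is nonzero exactly on numberings of frames, $\mathcal R_d$ contains the indicator $1_C$ of each similarity class. The sum of $\mu_d1_C$ is a combination of unmarked homomorphism counts. Hence each class has equally many frames in $H$ and $H'$.

Let $p,p'$ be similar. By (5) and inclusion–exclusion, they see equally many frames with any given class and overlap. For each ego $\bar v$, form the multiset of pairs (class, overlap) over its frames. Two such multisets that share an entry are equal, because similarity survives simultaneous renumbering. So the egos seen from $p$ and $p'$ can be matched with equal multisets.

The maps $p'p^{-1}$ between similar frames therefore form a consistent family. They lie in $G_0$, since similarity determines the numbers of common neighbours.

($\Leftarrow$) Call frames equivalent if $p'p^{-1}\in G^*$. For equivalent $p,p'$, consistency gives a bijection between the frames of their hypergraphs that preserves classes and takes overlaps with $p$ to the same overlaps with $p'$. In particular, each class has equally many frames in $H$ and $H'$.

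Root a width-$k$ decomposition of $F$, and assign each entity to one bag containing its neighbourhood. For a map $g$ from a bag to the target's attributes, let $\nu(g)$ count the frames containing its image. Every homomorphism has $\nu>0$ on every bag.

For a bag $B_t$, let $f_t(g)$ count the adjacency-preserving extensions of $g$ to the attributes and assigned entities of its subtree, requiring $\nu>0$ on each bag. We claim that $f_t(p\iota)$ depends only on $\iota:B_t\to\{1,\dots,d\}$ and the class of $p$.

Entities assigned to $t$ contribute numbers of common neighbours, which $G_0$ preserves. A child $s$ contributes the factor

$$\sum_q\sum_{\iota'}\bigl[q\iota'=p\iota\text{ on }B_s\cap B_t\bigr]\frac{f_s(q\iota')}{\nu(q\iota')}.$$

The indicator depends only on the overlap and the index maps. The denominator depends only on $\iota'$ and the class of $q$, and by induction so does the numerator. The bijection of frames proves the claim. At the root, $\hom(F,H)=\sum_{q,\iota}f_t(q\iota)/\nu(q\iota)$, which therefore agrees for $H$ and $H'$. ∎

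**Proof of part (b): complexity.** By inclusion–exclusion, $G_0$ consists of the isomorphisms between the multisets of traces $N(v)\cap A(\bar u)$, where $v$ ranges over all entities. Babai's algorithm computes these. Lemma 3 then applies with $N=n^{O(k)}$.

For hardness, view two graphs on equally many vertices as hypergraphs, and add to each an entity containing all vertices. If the results are equivalent, an ego covering all attributes is matched by a member of $G_0$. This bijection is an isomorphism of the graphs. The converse is immediate. ∎

## 6 Separation Instances

**Theorem 4.** *Each of $\equiv_\gamma$, $\equiv_\beta$, $\equiv_\alpha$ is strictly finer than its predecessor in the sequence $\equiv_{\mathrm{Berge}},\equiv_\gamma,\equiv_\beta,\equiv_\alpha$.*

*Proof.* The pattern classes are nested, so it suffices to give three pairs.

*Berge versus $\gamma$.* Take the pair from [14] without types: two copies of $K_{2,2}$, and an eight-cycle. Both are 2-regular with four nodes on each side, so their counts from forests agree. Their counts from $K_{2,2}$ are $\sum_{u,v}|N(u)\cap N(v)|^2=32$ and $24$.

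*$\gamma$ versus $\beta$.* Use Example 1.

*$\beta$ versus $\alpha$.* Take two triangles and a hexagon, with their edges as entities. Add to each an entity containing all six attributes. By the proof of Theorem 3(b), these hypergraphs are not $\alpha$-equivalent.

Both lattices have four levels, with colours $(0,7),(1,3),(2,2),(6,1)$. Let $Q$ consist of all pairs of equally coloured elements, ordered coordinatewise. Intervals between the same two levels have the same multiset of colours, so any colour-preserving bijections satisfy Definition 1. By Theorem 2, the hypergraphs are $\beta$-equivalent. ∎

## 7 Discussion

**The hierarchy.** Table 1 records what each degree of acyclicity compares and what the comparison costs.

| Patterns | Objects compared | Upper bound | Lower bound | Source |
|---|---|---|---|---|
| Berge-acyclic | nodes | polynomial | — | [6] |
| $\gamma$-acyclic | overlaps | $2^{O(r)}n^{O(1)}$ | EXPTIME-hard | Theorem 1 |
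| $\beta$-acyclic | intervals of overlaps | $\exp((r+\log n)^{O(1)})$ | GI-hard | Theorem 2 |
| $\alpha$-acyclic | overlaps with a marked entity | $\exp((\log n)^{O(1)})$ | GI-hard | Theorem 3 |

*Table 1. Distinguishing power increases strictly down the table.*

**Power versus cost.** By Theorem 1 and the time hierarchy theorem, $\equiv_\gamma$ has no quasipolynomial algorithm. The finer relation $\equiv_\alpha$ has one. Unless GI is in P, Berge-acyclicity is the only degree with a polynomial test at unbounded rank. The gap between one shared attribute and several, found in [14] for network architectures, is thus also where efficient refinement ends.

**Scope of the results.** Böker also considers homomorphisms that map each hyperedge *onto* a hyperedge. For Berge-acyclic patterns and $\mathrm{GHW}_k$, this gives the same equivalences [6; 19, Theorem 3.1]. Theorem 3 therefore covers both conventions. Theorems 1 and 2 are proved for incidence homomorphisms only.

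**Limitations and future work.** The exact complexity of $\equiv_\beta$ remains open between GI-hardness and EXPTIME. At fixed rank our algorithm for it is quasipolynomial, and we have not shown that polynomial time suffices. We have also not shown that $\equiv_\alpha$ reduces to GI, since our algorithm uses string isomorphism.
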